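# Minimax Sample Complexity of Convex-Concave Saddle Point Problems in Markov Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference (GTD) algorithms evaluate a policy by solving a convex-concave saddle point problem from one Markov trajectory. Known dimension-free bounds for such problems require about $\tau/\varepsilon^2$ samples, where $\tau$ is the mixing time. We show that the correct coefficient of $1/\varepsilon^2$ is the relaxation time $t_{\rm rel}$, which can be much smaller. The mixing time is a separate waiting cost, and we determine how often it must be paid.

(1) For Lipschitz convex-concave samples, an experience replay algorithm reaches primal-dual gap $\varepsilon$ with $\tilde O(t_{\rm rel}/\varepsilon^2+\tau)$ samples in any dimension. (2) If the expected function is smooth, the minimax rate for the first-order optimality error after $K$ mixing times is $(t_{\rm rel}/T)^{1/2-\Theta(1/K)}$, up to a factor $K^{3/2}$, where $T$ is the number of samples. As a result, every algorithm can be forced to wait for order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ mixing times. (3) If each sample is smooth, exponentially fewer mixing times suffice, and we find the sample complexity up to absolute constants. The lower bounds allow unlimited memory and computation.

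## 1 Introduction

Policy evaluation estimates the long-term reward of a policy from observed transitions. With linear function approximation, the GTD algorithms [2] do this even when another policy collects the data. Liu et al. [3] showed that they are stochastic gradient methods for a convex-concave saddle point problem.

The transitions form a Markov chain. Wang, Chen, Liu, Ma and Liu [1] therefore analyzed general saddle point problems with Markov data. With a tuned step size, their bound on the primal-dual gap after $T$ samples is of order $\sqrt{\tau/T}$. They concluded that the mixing time is the coefficient of the rate, and argued informally that experience replay helps by improving mixing.

Replay creates no new data, so this leaves a statistical question open. Can an algorithm that reuses its samples freely avoid the mixing time? Existing lower bounds [4, 7] use processes that hold a sample for about $\tau$ steps. For these, even estimating one mean costs $\tau/\varepsilon^2$ samples. In general a mean costs only $t_{\rm rel}/\varepsilon^2$, and the two times can be far apart. A walk on an expander whose states have $n$ bits has $t_{\rm rel}=O(1)$ and $\tau=\Theta(n)$.

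The difficulty is that $t_{\rm rel}$ controls the empirical gradient only at points chosen independently of the data. In high dimension it does not control the gradient at a solution computed from those data. Waiting for one mixing time restores independence, so the question becomes how many such waits are needed.

Our upper bounds solve one regularized problem per wait, by replay. Our lower bounds use a hierarchy of directions indexed by words of states. Each new part of the trajectory can correct the error left by the other parts, but in doing so it creates a smaller error one level higher. The last error is invisible to every observed sample.

Write $m=T/t_{\rm rel}$. Our findings are the following.

1. For Lipschitz samples, the primal-dual gap is $\tilde O(m^{-1/2})$ once $T$ exceeds logarithmically many mixing times.
2. For a smooth expected function, $K$ mixing times give the exponent $\frac12-\Theta(1/K)$ for the first-order error, and no algorithm does better. With $K$ independent trajectories, the minimax rate is exactly $m^{-K/(2K+2)}$ for each fixed $K$.
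3. For smooth samples, the optimal exponent is $\frac12-2^{-\Theta(K)}$. The lower bound already holds for bilinear problems.

## 2 Preliminaries

### 2.1 Saddle point problems, GTD and replay

Let $\mathcal X=\mathcal X_x\times\mathcal X_y$ be a compact convex subset of a Euclidean space. Let $\xi_1,\dots,\xi_T$ be a stationary Markov chain with kernel $P$ and stationary law $\Pi$. We consider
$$\min_{x\in\mathcal X_x}\max_{y\in\mathcal X_y}\ \phi(x,y),\qquad \phi(x,y)=\mathbb E_{\xi\sim\Pi}\,\Phi(x,y,\xi).$$
Put $z=(x,y)$, $G(z,\xi)=(\nabla_x\Phi,-\nabla_y\Phi)$ and $g(z)=\mathbb E_\Pi G(z,\xi)$. We use the primal-dual gap and the first-order error,
$$\mathrm{Err}(z)=\max_{y'}\phi(x,y')-\min_{x'}\phi(x',y),\qquad \mathrm{Res}(z)=\max_{u\in\mathcal X}\langle g(z),z-u\rangle .$$
Convexity and concavity give $0\le\mathrm{Err}\le\mathrm{Res}$. Well inside a ball of diameter $D$, $\mathrm{Res}(z)$ is comparable to $D\|g(z)\|$.

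For GTD, $\xi=(s,a,r,s')$ is a transition, $\varphi$ is the feature map, $\rho$ is the importance weight, and
$$\Phi(x,y,\xi)=\langle \hat b-\hat Ax,y\rangle-\tfrac12y^\top\hat My,\qquad \hat A=\rho\,\varphi(s)(\varphi(s)-\gamma\varphi(s'))^\top,\qquad \hat b=\rho\, r\,\varphi(s).$$
Here $\hat M=I$ in GTD and $\hat M=\varphi(s)\varphi(s)^\top$ in GTD2. With $A,b,M$ the stationary means, the objective is $J(x)=\|b-Ax\|^2_{M^{-1}}$.

A *block* is a run of consecutive samples, and $\hat G_B(z)$ is the average of $G(z,\xi)$ over the block $B$. In Algorithm 1, each block begins $\tau(\eta)$ steps after the previous block ends (see Definition 1).

**Algorithm 1 (Anchored replay).** The inputs are $z_0\in\mathcal X$, block lengths $b_k$, tolerances $\omega_k$, and weights $0=\mu_0<\mu_1\le\dots\le\mu_K$. Put $\lambda_k=\mu_k-\mu_{k-1}$. For $k=1,\dots,K$:

1. *(Recentred version only.)* Read a block $B_k'$ of length $b_k$. Set $h_1=\hat G_{B'_1}(z_0)$, and for $k\ge2$ set
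$$h_k=h_{k-1}+\hat G_{B_k'}(z_{k-1})-\hat G_{B_k'}(z_{k-2}).$$
2. Store a block $B_k$ of length $b_k$. Set $o_k=0$ in the plain version, and $o_k=h_k-\hat G_{B_k}(z_{k-1})$ in the recentred version.
3. Start at $z=z_{k-1}$. For $i=1,\dots,I_k$, draw $\xi$ uniformly from $B_k$ and update
$$z\leftarrow \mathcal P_{\mathcal X}\Big(z-\frac1{\mu_ki}\Big[G(z,\xi)+o_k+\sum_{j\le k}\lambda_j(z-z_{j-1})\Big]\Big).$$
Call the result $z_k$.

The output is $z_K$. Here $\mathcal P_{\mathcal X}$ is the projection, and $I_k=\lceil (L+\|o_k\|+\mu_kD)^2/(\mu_k\omega_k)^2\rceil$, with $L,D$ as in Section 3.

### 2.2 Related work

Duchi et al. [4] proved the rate $\sqrt{\tau/T}$ for convex minimization, with a lower bound over all processes of a given mixing time. Dorfman and Levy [6] adapted to unknown $\tau$. Saddle point problems and variational inequalities were treated in [1, 7, 8], again with $\tau$ in the leading term. Biyikoglu and Srikant [10] replace $\tau$ by a supremum-norm quantity of the chain, which can be smaller. Mixing enters only lower-order terms for tabular Q-learning [12] and linear stochastic approximation [11], but those terms depend on the size or conditioning of the problem.

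Experience replay has been analyzed for least squares with Gaussian autoregressive data [5]. For strongly monotone variational inequalities, Nakul, Li and Pananjady [9] use it to improve the iteration complexity.

Our algorithms combine known ideas. Accumulating anchors is the recursive regularization of Allen-Zhu [13]. Foster et al. [14] applied it with empirical minimizers, and [15, 16] applied it to saddle point problems; see also the localization method of [17]. The recentring follows [18], and the recursion for $h_k$ follows [19]. Blocking is classical [21]. Directions that the observed losses fail to penalize appear in the counterexample to empirical risk minimization in [20].

To our knowledge, the bounds below for saddle point problems in terms of both $t_{\rm rel}$ and $\tau$ are new, as is the optimality of the exponent $K/(2K+2)$.

## 3 Main Theorems

Theorems 1 and 2 give upper bounds, and Theorem 3 gives lower bounds. Complete proofs are in Section 5. The constants $c,C$ and those implicit in $\asymp$ are absolute.

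**Assumption 1 (Bounded parameter).** The diameter of $\mathcal X$ is at most $D$.

**Assumption 2 (Convex-concave samples).** Each $\Phi(\cdot,\cdot,\xi)$ is continuously differentiable, convex in $x$ and concave in $y$.

**Assumption 3 (Lipschitz).** $\|G(z,\xi)\|\le L$ for all $z,\xi$.

These three assumptions hold throughout. The next two are used only where stated.

**Assumption 4 (Smooth mean).** The map $g$ is $(L/D)$-Lipschitz.

**Assumption 5 (Smooth samples).** Each $G(\cdot,\xi)$ is $(L/D)$-Lipschitz.

Assumption 5 implies Assumption 4. With the Lipschitz and smoothness constants $L_1,L_2$ of [1], one can take $L=\max(L_1,L_2D)$. Assumption 2 holds for GTD. It is stronger than the hypothesis of [1], where only $\phi$ must be convex-concave.

**Definition 1.** Let $\varrho$ be the operator norm of $P$ on the mean-zero functions in $L^2(\Pi)$. The relaxation time and the mixing time are
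$$t_{\rm rel}=\frac1{1-\varrho},\qquad \tau(\eta)=\min\Big\{t\ge1:\ \sup_\xi\|P^t(\xi,\cdot)-\Pi\|_{\rm TV}\le\eta\Big\}.$$
We write $m=T/t_{\rm rel}$.

The algorithms need only upper bounds on these times, and they do not need reversibility. A nonstationary start costs $\tau(\eta)$ more samples and $\eta LD$ more error.

### 3.1 Finite Sample Bounds for Convex-concave Saddle Point Problems

**Theorem 1.** Let $K\ge1$ and $(K-1)\tau(\eta)\le T/2$. With the parameters in Section 5.2.1, the plain version of Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Err}(z_K)\le LD\Big(15K^{3/2}\,m^{-\frac K{2K+2}}+(K-1)\eta\Big).$$
Under Assumption 4, the same bound holds for $\mathbb E\,\mathrm{Res}(z_K)$. At most $m$ gradients are evaluated.

*Proof sketch.* The population solution of phase $k$ depends only on earlier blocks. The gradient error at that one point is therefore controlled by $t_{\rm rel}$. Monotonicity converts this error into a distance between the empirical and population solutions. As the weights grow, these distances shrink geometrically. ∎

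**Theorem 2.** Suppose Assumption 5 holds, $K\ge1$ and $3K\tau(\eta)\le T$. With the parameters in Section 5.2.2, the recentred version satisfies
$$\mathbb E\,\mathrm{Err}(z_K)\le\mathbb E\,\mathrm{Res}(z_K)\le LD\Big(800\,m^{-\frac12(1-2^{-K})}+2K\eta\Big).$$

*Proof sketch.* After recentring, the noise is proportional to the current distance from the solution. The weight can be taken inversely proportional to that distance, so each phase essentially squares it. ∎

**Remark.** Taking $K\approx\log m$ in Theorem 1, or $K\approx\log_2\log m$ in Theorem 2, gives the exponent $1/2$.

### 3.2 Lower Bounds and Sample Complexity

An algorithm may now be any randomized measurable rule. It knows $P$, and it observes the states $\xi_t$ and the entire functions $\Phi(\cdot,\cdot,\xi_t)$ for $t\le T$. This includes every form of replay.

**Theorem 3.** Let $2\le t_{\rm rel}\le T$ and $0<\eta\le1$, and let $\tau\ge Ct_{\rm rel}\log(2m/\eta)$ be an integer. Put $K=\lceil1100\,T/\tau\rceil$. There is a finite reversible chain, with relaxation time at most $t_{\rm rel}$ and $\tau(\eta)\le\tau$, such that the output $\hat z$ of any algorithm satisfies the following.

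(a) On some problem satisfying Assumptions 1–4, with probability at least $0.45$,
$$\mathrm{Res}(\hat z)\ge cLD\,m^{-\frac K{2K+2}}.$$

(b) On some bilinear problem satisfying Assumptions 1–5, with probability at least $0.45$,
$$\mathrm{Err}(\hat z)\ge cLD\,m^{-\frac12(1-2^{-K})}.$$

*Proof sketch.* The chain is a lazy walk on an expander, and its trajectory is covered by $K$ small balls. We construct a vector $u$ that no observed sample can detect, although every accurate solution has positive inner product with it. Reflecting the problem in $u^\perp$ preserves the data and reverses this inner product. ∎

Let $T^*$ be the least $T$ at which some algorithm has expected error at most $\varepsilon LD$. This must hold in every dimension, for every problem in the stated class, and for every chain with relaxation time at most $t_{\rm rel}$ and $\tau(\varepsilon^2)\le\tau$.

**Corollary 1.** Let $\varepsilon\le c$, $t_{\rm rel}\ge2$ and $\tau\ge Ct_{\rm rel}\log(1/\varepsilon)$.

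(i) Under Assumption 4, for the error $\mathrm{Res}$,
$$c\min_{K\ge1}\big\{(K-1)\tau+t_{\rm rel}\,\varepsilon^{-2-2/K}\big\}\le T^*\le C\min_{K\ge1}\big\{(K-1)\tau+K^3t_{\rm rel}\,\varepsilon^{-2-2/K}\big\}.$$

(ii) Under Assumption 5, for either $\mathrm{Err}$ or $\mathrm{Res}$,
$$T^*\asymp\min_{K\ge0}\big\{K\tau+t_{\rm rel}\,\varepsilon^{-2-2^{1-K}}\big\}.$$

(iii) With no smoothness assumption, for $\mathrm{Err}$, the lower bound in (ii) and the upper bound in (i) hold. Hence, up to powers of $\log(1/\varepsilon)$, $T^*$ equals
$$t_{\rm rel}\,\varepsilon^{-2}+\min\{\tau,\ t_{\rm rel}\,\varepsilon^{-4}\}.$$

(iv) Let $\Lambda=\tau\varepsilon^2/t_{\rm rel}$ lie in $[\log^3(1/\varepsilon),\varepsilon^{-2}]$, and put $q=\log(1/\varepsilon)/\log\Lambda$. Then
$$T^*\asymp\tau q\quad\text{in case (i)},\qquad T^*\asymp\tau\log(2+q)\quad\text{in case (ii)}.$$

**Corollary 2.** Suppose the data are $K$ independent stationary trajectories of length $T/K$, and only the relaxation time is bounded, by $t_{\rm rel}\ge2$. Under Assumption 4 and for $m\ge K$, the minimax value of $\mathbb E\,\mathrm{Res}/(LD)$ lies between $c\,m^{-K/(2K+2)}$ and $15K^{3/2}m^{-K/(2K+2)}$.

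### 3.3 Finite Sample Bound for GTD

Theorem 2 applies to GTD. Because the GTD samples have low rank, an elementary argument gives more.

**Proposition 1.** Consider GTD or GTD2, with the Jacobian of $G(\cdot,\xi)$ bounded in norm by $L/D$. Run one plain phase with the whole trajectory as its block, $\mu_1=L/(D\sqrt m)$ and $\omega_1=D/\sqrt m$. Then
$$\mathbb E\,\mathrm{Res}(z_1)\le7LD\sqrt{t_{\rm rel}/T}.$$
Suppose also that $M$ is nonsingular, $\mathcal X_x$ contains a solution of $Ax=b$, and $M^{-1}(b-Ax)\in\mathcal X_y$ for all $x\in\mathcal X_x$. Then $\mathbb E\,J(x_1)\le14LD\sqrt{t_{\rm rel}/T}$.

We draw three conclusions from these results.

**Replay can remove the mixing time from the leading term.** When $t_{\rm rel}=O(1)$ and $\tau=\varepsilon^{-2}$, the bound of [1] asks for order $\varepsilon^{-4}$ samples. Theorem 1 uses $\tilde O(\varepsilon^{-2})$. Our guarantee relies on the anchors and pauses as well as on replay.

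**No use of the data removes the waiting cost.** For $T\le\tau/1100$, Theorem 3 gives an error of order at least $m^{-1/4}$, although the gradient at each fixed point can be estimated to accuracy $m^{-1/2}$. Corollary 1(iv) gives the number of waits up to constants. It is exponentially larger when only the mean is smooth.

**GTD is easier than a general bilinear problem.** Proposition 1 contains no mixing time, whereas Theorem 3(b) does. So a dimension-free analysis that uses only convexity, Lipschitz continuity and smoothness cannot recover Proposition 1.

## 4 Conclusion

For convex-concave problems with Markov data, the relaxation time sets the cost of averaging, and the mixing time sets the cost of one round of correction. We determined the number of rounds for two smoothness classes.

Some questions remain. For the primal-dual gap with nonsmooth samples, our bounds differ by logarithmic factors, and we do not know whether the number of waits is $q$, $\log(2+q)$, or something between. We have not shown that the factor $K^3$ in Corollary 1(i) is needed. Our upper bounds are in expectation, and our lower bounds use exponentially large dimension.

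## 5 Supplementary

Section 5.1 fixes conventions and states the lemmas for the upper bounds. Section 5.2 proves the results of Section 3, and Section 5.3 proves the lemmas.

### 5.1 Conventions and lemmas

For the upper bounds, rescale so that $L=D=1$. Then both errors lie in $[0,1]$. The function $\mathrm{Err}$ is 2-Lipschitz, and so is $\mathrm{Res}$ under Assumption 4. For a random vector, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

We say that $z\in\mathcal X$ *solves* a map $F$ if $\langle F(z),z-u\rangle\le0$ for all $u\in\mathcal X$. In that case
$$\mathrm{Res}(z)\le\|g(z)-F(z)\|. \tag{1}$$
A continuous strongly monotone map has a unique solution. By Assumption 2, each $G(\cdot,\xi)$ is monotone.

**Lemma 1.** If $B$ is a stationary block of length $b$ and $h$ is vector-valued, then
$$\mathbb E\Big\|\frac1b\sum_{t\in B}h(\xi_t)-\mathbb E_\Pi h\Big\|^2\le\frac{2t_{\rm rel}}b\,\mathbb E_\Pi\|h\|^2 .$$

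**Lemma 2.** The joint law of $k$ blocks separated by $\tau(\eta)$ steps is within total variation $(k-1)\eta$ of the law of independent stationary blocks.

**Lemma 3.** If $z$ solves $F$, $z'$ solves $F'$, and $F'$ is $\mu$-strongly monotone, then $\|z-z'\|\le\|F'(z)-F(z)\|/\mu$.

**Lemma 4.** Let $\hat z_k$ solve
$$\hat F_k(z)=\hat G_{B_k}(z)+o_k+\sum_{j\le k}\lambda_j(z-z_{j-1}).$$
Conditionally on everything before step 3 of phase $k$, we have $\mathbb E\|z_k-\hat z_k\|^2\le\omega_k^2$.

### 5.2 Proofs

By Lemma 2, it suffices to prove Theorems 1 and 2 for independent blocks, without the terms in $\eta$.

#### 5.2.1 Proof of Theorem 1

If $m<8K$, the bound exceeds 1 and we return $z_0$. Otherwise set
$$\sigma=\sqrt{8K/m},\quad R=\sigma^{-1/(K+1)},\quad b_k=\lfloor T/(2K)\rfloor,\quad\mu_k=\sigma R^k,\quad\omega_k=R^{-k}.$$
The blocks and pauses fit into $T$ steps, and $2t_{\rm rel}/b_k\le\sigma^2\le1$. Since $\mu_k\le1$, the number of gradient evaluations is at most $K\lceil4/\sigma^2\rceil\le m$.

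Let $\bar z_k$ solve $F_k(z)=g(z)+\sum_{j\le k}\lambda_j(z-z_{j-1})$, and put $e_k=\|z_k-\bar z_k\|$. Both $F_k$ and $\hat F_k$ are $\mu_k$-strongly monotone. The point $\bar z_k$ is a function of $z_0,\dots,z_{k-1}$, so it is independent of $B_k$. Lemmas 1, 3 and 4 give
$$\mathbb E\,e_k\le\sigma/\mu_k+\omega_k=2R^{-k}. \tag{2}$$

Since $F_{k+1}(\bar z_k)-F_k(\bar z_k)=\lambda_{k+1}(\bar z_k-z_k)$, Lemma 3 gives $\|\bar z_{k+1}-\bar z_k\|\le e_k$. Hence, for $j\ge2$,
$$\|\bar z_K-z_{j-1}\|\le2\sum_{i=j-1}^{K-1}e_i .$$
By (1),
$$\mathrm{Res}(\bar z_K)\le\sum_{j\le K}\lambda_j\|\bar z_K-z_{j-1}\|\le\mu_1+2\sum_{i=1}^{K-1}\mu_{i+1}e_i .$$

Now $\mathrm{Err}(z_K)\le\mathrm{Res}(\bar z_K)+2e_K$, and the same bound holds for $\mathrm{Res}(z_K)$ under Assumption 4. By (2) and $R^{-K}=\sigma R$, the expectation is at most
$$\sigma R+4(K-1)\sigma R+4\sigma R\le5K\sigma^{K/(K+1)}\le15K^{3/2}m^{-K/(2K+2)}.\qquad∎$$

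#### 5.2.2 Proof of Theorem 2

The bound is trivial if $m<4$. Otherwise put $\sigma=2/\sqrt m\le1$ and $\theta=\sigma^{2^{-K}}$, and set
$$b_k=\lceil4^{-k}T/2\rceil,\quad \sigma_k=2^k\sigma,\quad r_k=4^{1-k}\theta^{2^{k-1}-1},\quad \mu_k=32\sigma_k\theta^{-2^{k-1}},\quad\omega_k=r_{k+1}/8 .$$
The $2K$ blocks and their pauses take at most $T/3+2K\tau(\eta)\le T$ steps. Also $2t_{\rm rel}/b_k\le\sigma_k^2$, and
$$r_{k+1}\le\frac{r_k}4,\qquad \frac{\sigma_{k+1}}{\mu_{k+1}}\le\frac{\sigma_k}{\mu_k}=\frac{r_{k+1}}{8r_k},\qquad\mu_kr_k=128\cdot2^{-k}\frac\sigma\theta. \tag{3}$$

Let $\zeta_k=h_k-g(z_{k-1})$, and let $\bar z_k$ solve
$$F_k(z)=g(z)+\zeta_k+\sum_{j\le k}\lambda_j(z-z_{j-1}).$$
We prove by induction that
$$\|\bar z_k-z_{k-1}\|_{L^2}\le r_k,\qquad\|z_k-\bar z_k\|_{L^2}\le r_{k+1}/4. \tag{4}$$

The first inequality holds for $k=1$, since $r_1=1$. Suppose it holds for $k$.The vector $\hat F_k(\bar z_k)-F_k(\bar z_k)$ is the centred average over $B_k$ of $G(\bar z_k,\xi)-G(z_{k-1},\xi)$. The pair $(\bar z_k,z_{k-1})$ is independent of $B_k$. By Assumption 5 and Lemma 1, this vector has $L^2$ norm at most $\sigma_kr_k$. Lemmas 3 and 4 then give
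$$\|z_k-\bar z_k\|_{L^2}\le\sigma_kr_k/\mu_k+\omega_k=r_{k+1}/4.$$
In particular, $\|z_k-z_{k-1}\|_{L^2}\le2r_k$.

Next, $\zeta_{k+1}-\z_k$ with $\z_k:=\zeta_k$ is the centred average over $B'_{k+1}$ of $G(z_k,\xi)-G(z_{k-1},\xi)$. Both points are independent of that block, so
$$\|\zeta_{k+1}-\zeta_k\|_{L^2}\le2\sigma_{k+1}r_k. \tag{5}$$
We have $F_{k+1}(\bar z_k)-F_k(\bar z_k)=\zeta_{k+1}-\zeta_k+\lambda_{k+1}(\bar z_k-z_k)$. By Lemma 3 and (3),
$$\|\bar z_{k+1}-z_k\|_{L^2}\le2\|\bar z_k-z_k\|_{L^2}+\frac{2\sigma_{k+1}r_k}{\mu_{k+1}}\le\frac34r_{k+1}.$$
This proves (4).

By (5),
$$\|\zeta_K\|_{L^2}\le\sigma_1+\sum_{k\ge1}2\sigma_{k+1}4^{1-k}=18\sigma.$$
Also $\|\bar z_K-z_{j-1}\|_{L^2}\le2\sum_{i\ge j}r_i\le\frac83r_j$, and $r_{K+1}\le\theta^{2^K-1}=\sigma/\theta$. Using (1) and (3),
$$\mathbb E\,\mathrm{Res}(z_K)\le18\sigma+\frac83\sum_j\mu_jr_j+2r_{K+1}\le362\,\frac\sigma\theta\le800\,m^{-\frac12(1-2^{-K})}.\qquad∎$$

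#### 5.2.3 Proof of Theorem 3

We construct problems that satisfy the assumptions with $D=4$ and $L=16$. Rescaling gives the general case.

**The chain.** The Margulis–Gabber–Galil graph on $V=\mathbb Z_N\times\mathbb Z_N$ is 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$, for every $N$ [22, Theorem 8.2]. Let $Q$ be six steps of its random walk. Then $Q$ is symmetric, has norm at most $1/2$ on mean-zero functions, and has at most $\Delta=8^6$ nonzero entries in each row. Set
$$P=\Big(1-\frac2{t_{\rm rel}}\Big)I+\frac2{t_{\rm rel}}Q,\qquad \ell=\Big\lfloor\frac{\tau}{2t_{\rm rel}\log\Delta}\Big\rfloor,\qquad N=\Delta^\ell,\qquad n=\lceil21m\rceil .$$
The stationary law is uniform, and the relaxation time is at most $t_{\rm rel}$. After $\tau$ steps, the total variation distance from stationarity is at most $Ne^{-\tau/t_{\rm rel}}\le e^{-\tau/(2t_{\rm rel})}\le\eta$.

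When the constant $C$ in the theorem is large enough,
$$N\ge10^5n^2,\qquad K\le n\le K\ell . \tag{6}$$
The last inequality follows from $n/\ell\le88(\log\Delta)\,T/\tau\le1100\,T/\tau$.

Call two states *near* if one can be reached from the other in fewer than $\ell$ steps of $Q$. This relation is symmetric and reflexive. Each state is near at most $\Delta^\ell=N$ states, which is a fraction $1/N$ of $V$.

Let $V_T$ be the set of visited states. The expected number of $Q$-steps in the trajectory is at most $2m$. By Markov's inequality, with probability at least $0.9$ there are at most $n-1$ of them. Cutting the path into runs of at most $\ell$ positions, we then obtain the event

$\mathcal E$: $|V_T|\le n$, and $V_T$ is a union of at most $K$ sets, in each of which all states are near one another.

**The hierarchy.** Let $W=\bigcup_{j=0}^KV^j$ be the set of words of length at most $K$. We work in $\mathbb R^W$, with basis $(e_w)$. Write $x^{(j)}$ for the part of $x$ on words of length $j$, and $w\xi$ for the word $w$ followed by the letter $\xi$.

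Fix numbers $\alpha_0,\dots,\alpha_{K-1}\in(0,2\sqrt n]$. For each state $\xi$, define a linear map $A_\xi$ on $\mathbb R^W$ by
$$(A_\xi x)_w=\begin{cases}0,&\text{if some letter of $w$ is near $\xi$},\\ x_w+\alpha_{|w|}\,x_{w\xi},&\text{otherwise, if }|w|<K,\\ x_w,&\text{otherwise, if }|w|=K.\end{cases}$$
The next two lemmas say that these maps are close to the identity on average, while the observed maps have a common null vector.

**Lemma 5.** For every $x$, $\mathbb E_\Pi\|A_\xi x-x\|^2\le\nu^2\|x\|^2$, where $\nu=1/(96\sqrt n)$.

**Lemma 6.** Suppose $a_1,\dots,a_K>0$ satisfy
$$\sum_{j=1}^Ka_j\prod_{i<j}\frac{\sqrt n}{\alpha_i}\le\frac12. \tag{7}$$
Let $\mathcal G=\{x:\ x_\emptyset>\frac12,\ \|x^{(j)}\|\le a_j\text{ for }1\le j\le K\}$. Let $U$ be a Haar orthogonal matrix, independent of the chain. If $\hat x$ is any randomized function of $(\xi_t,A_{\xi_t}U)_{t\le T}$, then $\Pr(U\hat x\notin\mathcal G)\ge0.45$.

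In both problems below, a sample depends on $U$ only through $A_\xi U$. It therefore suffices to show that an error below $\delta/4$ forces $Ux\in\mathcal G$, for a suitable $\delta$. Lemma 6 and averaging over $U$ then give one fixed hard problem. The domains are balls, so we may take $U=I$ when checking this implication. In both cases $\delta\ge1/(2\sqrt n)$, and hence $\nu\le\delta/48$.

**Part (a).** Let $\delta=(4n)^{-K/(2K+2)}$ and $\alpha_j=1/\delta$. Take $\mathcal X_x$ to be the ball of radius 2 and $\mathcal X_y=\{0\}$. Set
$$\Phi(x,0,\xi)=\delta\,\psi(A_\xi Ux-e_\emptyset),\qquad \psi(p)=\max_{\|v\|\le1}\Big\{\langle v,p\rangle-\frac12\sum_{j=0}^K\delta^{j/K}\|v^{(j)}\|^2\Big\}.$$

The function $\psi$ is the conjugate of a $\delta$-strongly convex function. It is therefore convex and differentiable, and its gradient is the maximizer $v$. This gradient has norm at most 1, is $(1/\delta)$-Lipschitz, and vanishes at 0. Since $\|A_\xi\|\le1+1/\delta$, the sample gradients have norm at most 2.

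For a unit vector $f$,
$$\langle f,g(x)\rangle=\delta\,\mathbb E_\Pi\langle A_\xi f,\nabla\psi(A_\xi x-e_\emptyset)\rangle .$$
Lemma 5 and the Cauchy–Schwarz inequality show that $g$ is $(1+\nu)^2$-Lipschitz, so Assumption 4 holds. They also give
$$\|g(x)-\delta\nabla\psi(x-e_\emptyset)\|\le\delta\nu+\nu\|x\|\le3\nu .$$
In particular, $\|g(e_\emptyset)\|\le3\nu$.

The unit ball around $e_\emptyset$ is feasible, and $g$ is monotone. Hence
$$\mathrm{Res}(x)\ge\|g(x)\|+\langle g(e_\emptyset),x-e_\emptyset\rangle\ge\delta\|\nabla\psi(x-e_\emptyset)\|-12\nu .$$
If $\mathrm{Res}(x)<\delta/4$, then $v=\nabla\psi(x-e_\emptyset)$ has norm less than $1/2$. The constraint $\|v\|\le1$ is then inactive, so $(x-e_\emptyset)^{(j)}=\delta^{j/K}v^{(j)}$ for all $j$. Thus $x\in\mathcal G$ with $a_j=\delta^{j/K}/2$.

Since $\sqrt n\,\delta^{1+1/K}=1/2$, the $j$th term in (7) equals $2^{-j-1}$, and (7) holds. As $n\le22m$, this proves (a).

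**Part (b).** For $0\le j\le K$, let $s_j=(2\sqrt n)^{2^{j-K}-1}\le1$. Put $\alpha_j=1/s_j$ and $\delta=s_0=(4n)^{-(1-2^{-K})/2}$. Let $S$ be the diagonal map that multiplies $x^{(j)}$ by $s_j$. On the product of two unit balls, set
$$\Phi(x,y,\xi)=\langle y,\ Se_\emptyset-SA_\xi Ux\rangle .$$
Since $s_j\alpha_j=1$, we have $\|SA_\xi\|\le2$, and Assumptions 1–5 hold.

Lemma 5 gives $\|\mathbb E_\Pi A_\xi-I\|\le\nu$. Therefore
$$\mathrm{Err}(x,y)\ge\max_{y'}\phi(x,y')-\phi(e_\emptyset,y)\ge\|S(x-e_\emptyset)\|-2\nu .$$
If $\mathrm{Err}(x,y)<\delta/4$, then $\|S(x-e_\emptyset)\|<\delta/2$. Thus $x\in\mathcal G$ with $a_j=\delta/(2s_j)$.

Put $\beta=2\sqrt n\,\delta$. Then $\sqrt n\,s_j=\beta^{2^j}/2$, and the $j$th term in (7) equals
$$\tfrac12\beta^{1-2^j}\cdot2^{-j}\beta^{2^j-1}=2^{-j-1}.$$
So (7) holds, which proves (b). ∎

#### 5.2.4 Proofs of the corollaries

*Corollary 1, upper bounds.* Take $\eta=\varepsilon^2$. Restricting the minima to $K\le\log_2(1/\varepsilon)$ changes them only by constant factors, and then the terms in $\eta$ are at most $\varepsilon/2$.

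Theorem 1 gives the upper bounds in (i) and (iii). With one phase, it also gives the term $K=0$ in (ii). For a term $K\ge1$ in (ii), use Theorem 2 with $K+1$ phases, and note that $2/(1-2^{-K-1})\le2+2^{1-K}$.

*Corollary 1, lower bounds.* Suppose $T$ samples suffice. If $m\ge\varepsilon^{-4}$, the first term of each minimum gives the claim. If $m<1$, adding samples until $1\le m\le2$ contradicts Theorem 3 for small $\varepsilon$. In the remaining case, Theorem 3 applies with $K=\lceil1100T/\tau\rceil$, and $(K-1)\tau\le1100T$.

Part (a) gives $m\ge c\,\varepsilon^{-2-2/K}$, which proves (i). Part (b) gives $m\ge c\,\varepsilon^{-4}$ if $K=1$. If $K\ge2$, it gives $m\ge c\,\varepsilon^{-2-2^{1-K}}$, and $K\tau\le2200T$. This proves the lower bounds in (ii) and (iii). For the last claim in (iii), use $K=1$ and $K=\lceil\log(1/\varepsilon)\rceil$ in the upper bound.

*Corollary 1(iv).* Here $1/2\le q\le\log(1/\varepsilon)\le\Lambda^{1/3}$. After division by $\tau$, the lower expression in (i) is $K-1+\Lambda^{2q/K-1}$. This is always at least $K/2$, and it is at least $\Lambda\ge q$ when $K\le q$. The choice $K=\lceil8q\rceil$ makes the upper expression $O(q)$.

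In (ii) the expression is $K+\Lambda^{q2^{1-K}-1}$. This is always at least $\max(1,K)$, and it is at least $\Lambda$ when $K\le\log_2q$. At $K=\lceil\log_2(2q)\rceil$ it is at most $K+1$. ∎

*Corollary 2.* For the upper bound, take one block from each trajectory in Section 5.2.1. For the lower bound, choose $\ell\ge T$ in Section 5.2.3, large enough that $N\ge10^5n^2$. All states of one trajectory are then near one another. With probability at least $0.9$, at most $20m+K\le n$ states are visited. So $\mathcal E$ holds, and the rest of the proof is unchanged. ∎

#### 5.2.5 Proof of Proposition 1

The map $G(\cdot,\xi)$ is affine. The nonzero blocks of its Jacobian are $-\hat A^\top$, $\hat A$ and $\hat M$. Each has norm at most 1, and each is either deterministic or of rank at most one. So the random blocks have total Frobenius norm at most $\sqrt3$. Applying Lemma 1 to these blocks and to $G(z_0,\xi)$ gives
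$$\mathbb E\sup_z\|\hat G_{B_1}(z)-g(z)\|\le(1+\sqrt3)\sqrt{2/m}\le4/\sqrt m .$$
By (1) and Lemma 4, $\mathbb E\,\mathrm{Res}(z_1)\le4/\sqrt m+\mu_1+2\omega_1=7/\sqrt m$.

Under the further conditions, $\max_y\phi(x,y)=J(x)/2$ and $\min_x\phi(x,y)\le0$. Hence $J\le2\,\mathrm{Err}$. ∎

### 5.3 Proof of lemmas

*Proof of Lemma 1.* Applying $P^k$ coordinatewise, the inner product of two centred terms at lag $k$ has expectation at most $\varrho^k\mathbb E_\Pi\|h\|^2$. Sum over pairs and use $1+2\sum_{k\ge1}\varrho^k\le2t_{\rm rel}$. ∎

*Proof of Lemma 2.* Given all earlier blocks, the first state of the next block has a law within $\eta$ of $\Pi$. Couple it with an independent draw from $\Pi$, and use the same transitions when the two agree. A union bound completes the proof. ∎

*Proof of Lemma 3.* Strong monotonicity and the two solution conditions give
$$\mu\|z-z'\|^2\le\langle F'(z)-F'(z'),z-z'\rangle\le\langle F'(z)-F(z),z-z'\rangle .\qquad∎$$

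*Proof of Lemma 4.* The update direction has conditional mean $\hat F_k(z)$ and norm at most $\Gamma=1+\|o_k\|+\mu_k$. Also $\langle\hat F_k(z),z-\hat z_k\rangle\ge\mu_k\|z-\hat z_k\|^2$. Let $d_i$ be the mean squared distance to $\hat z_k$ after $i$ updates. Then
$$d_i\le(1-2/i)\,d_{i-1}+\Gamma^2/(\mu_ki)^2 .$$
Induction gives $d_i\le\Gamma^2/(\mu_k^2i)$, which is at most $\omega_k^2$ at $i=I_k$. ∎

*Proof of Lemma 5.* A fixed word has a letter near $\xi$ with probability at most $K/N$. Each nonempty word has a unique representation as $w\xi$, and each $\xi$ has probability $1/N^2$. By (6),
$$\mathbb E_\Pi\|A_\xi x-x\|^2\le\Big(\frac KN+\frac{4n}{N^2}\Big)\|x\|^2\le\frac{5n}N\|x\|^2\le\nu^2\|x\|^2.\qquad∎$$

*Proof of Lemma 6.* Fix the randomness of the algorithm and a trajectory in $\mathcal E$. Call a word *separated* if its letters lie in $V_T$ and no two of them are near. Define
$$u=\sum_{w\text{ separated}}\frac{(-1)^{|w|}}{\alpha_0\cdots\alpha_{|w|-1}}\,e_w .$$
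Then $u_\emptyset=1$. There are at most $n^j$ separated words of length $j$, so $\|u^{(j)}\|\le\prod_{i<j}(\sqrt n/\alpha_i)$. By (7),
$$\langle u,x\rangle>0\quad\text{for every }x\in\mathcal G. \tag{8}$$

We claim that $A_\xi u=0$ for every $\xi\in V_T$. It suffices to consider a word $w$ with no letter near $\xi$.

- If $|w|<K$, then $w$ is separated exactly when $w\xi$ is. In either case, $u_w+\alpha_{|w|}u_{w\xi}=0$.
- If $|w|=K$ and $w$ were separated, its letters would lie in $K$ different sets of the cover in $\mathcal E$. One of them would then be near $\xi$. So $w$ is not separated, and $u_w=0$.

Let $H$ be the reflection in $u^\perp$. By the claim, $A_{\xi_t}HU=A_{\xi_t}U$ for all $t\le T$. The algorithm therefore returns the same $\hat x$ for $U$ and for $HU$. But $\langle u,HU\hat x\rangle=-\langle u,U\hat x\rangle$. By (8), at most one of $U\hat x$ and $HU\hat x$ lies in $\mathcal G$.

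Since $HU$ and $U$ have the same law, the conditional probability that $U\hat x\notin\mathcal G$ is at least $1/2$. Finally, $\Pr(\mathcal E)\ge0.9$. ∎

## References

[1] Y. Wang, W. Chen, Y. Liu, Z.-M. Ma and T.-Y. Liu. Finite sample analysis of the GTD policy evaluation algorithms in Markov setting. NIPS, 2017. arXiv:1809.08926.

[2] R. Sutton, H. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári and E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.

[3] B. Liu, J. Liu, M. Ghavamzadeh, S. Mahadevan and M. Petrik. Finite-sample analysis of proximal gradient TD algorithms. UAI, 2015.

[4] J. Duchi, A. Agarwal, M. Johansson and M. Jordan. Ergodic mirror descent. SIAM J. Optim. 22(4), 2012.

[5] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli and X. Wu. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916.

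[6] R. Dorfman and K. Levy. Adapting to mixing time in stochastic optimization with Markovian data. arXiv:2202.04428.

[7] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938.

[8] V. Solodkin, A. Veprikov and A. Beznosikov. Methods for optimization problems with Markovian stochasticity and non-Euclidean geometry. arXiv:2408.01848.

[9] M. Nakul, T. Li and A. Pananjady. Multiscale replay: a robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502.

[10] Y. A. Biyikoglu and R. Srikant. Non-ergodic Markovian mirror descent with unbounded noise. arXiv:2610.34433.

[11] W. Mou, A. Pananjady, M. Wainwright and P. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. COLT, 2022.

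[12] G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen. Sample complexity of asynchronous Q-learning: sharper analysis and variance reduction. NeurIPS, 2020.

[13] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.

[14] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. arXiv:1902.04686.

[15] L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. JMLR, 2024.

[16] R. Bassily, C. Guzmán and M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. COLT, 2023.

[17] V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.

[18] O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

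[19] L. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[20] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. COLT, 2009.

[21] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. Ann. Probab. 22(1), 1994.

[22] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. Bull. Amer. Math. Soc. 43(4), 2006.
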